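# The Complexity of Semantics-Guided Synthesis over Arbitrary Background Theories

Claude

*Autonomous unpublished manuscript*

In Semantics-Guided Synthesis (SemGuS), the user supplies a grammar, a semantics and a specification, all over a background theory of their choice. Murphy, Johnson, Reps and D'Antoni showed how to verify candidate solutions, extended the framework to SemGuS$^\mu$, and obtained a solver by combining their verifier with enumeration. Their work leaves open *how hard synthesis is compared with verification, and whether some theory admits a fundamentally better solver.*

We determine the worst-case complexity of synthesis over every background structure, up to polynomial rescaling of the input size. It is exponential in one of three indices of the structure: a *cellularity* index for examples and partial correctness, a *similarity* index for first-order specifications, and a *bisimilarity* index for SemGuS$^\mu$. The complexity of SemGuS$^\mu$ verification is the bisimilarity index itself. The lower bounds are unconditional, and an infinite index means undecidability. The upper bounds use an oracle for the background theory, and in the first case also need a bound on the index. In this sense, bottom-up enumeration is optimal for first-order specifications over every theory, and SemGuS$^\mu$ synthesis lies one exponential above verification when the index is finite. When it is infinite, the two problems are polynomial-time equivalent.

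## 1 INTRODUCTION

SemGuS [14] lets a user describe a programming language by a grammar and a set of Constrained Horn Clauses (CHCs), and then ask for a program that meets a specification. Murphy et al. [23] made quantified specifications usable in this framework by reducing the verification of a candidate to the fixed-point logic $\mu$CLP [27]. They also introduced SemGuS$^\mu$, whose semantics may use all of $\mu$CLP. Their synthesizer lists programs and passes them to the verifier.

Both frameworks are parameterized by a background theory, but what is known about the cost of synthesis concerns particular theories or languages. Synthesis is decidable over finite domains [6, 13], for example, and undecidable over integer arithmetic [12, 13]. These results leave room for a well-behaved theory in which enumeration is hopeless and a symbolic algorithm is fast. This paper asks: *given an arbitrary theory, what does synthesis cost, and how does that cost compare with the cost of verification?*

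Two obstacles stand in the way of a general answer. First, an arbitrary theory offers no arithmetic or order with which to encode a computation. Second, CHCs cannot negate a semantic relation, so the usual methods for defining an order inside a structure are unavailable. We overcome both by making the synthesizer find the encoding. A candidate program contains a run of a machine, together with subprograms that name its tape cells. Badly chosen subprograms never make an incorrect run pass. Good ones exist whenever the theory has enough distinguishable states.

*Contributions.*

- We define three indices of a structure and state the classification (§3).
- We give algorithms that meet the bounds relative to an SMT oracle. For examples and partial correctness, the algorithm takes a bound on the index and handles languages with infinitely many inequivalent programs (§4).
- We prove matching lower bounds for algorithms without an oracle. Those for synthesis hold already for loop-free semantics (§5).
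- We compare synthesis with verification. For instance, if SemGuS$^\mu$ verification over a structure is in EXPTIME, then synthesis over it is 2EXPTIME-complete. We also show that familiar theories separate the three indices (§6).

Earlier work is reviewed in §7, and §8 records what remains open. All proofs are in Appendix A.

## 2 OVERVIEW

We introduce the lower-bound technique with two examples.

### 2.1 Counter: Disjoint Sets Form a Tape

Consider programs that denote sets of $w$-bit values and are built from $\{0\}$, increment and union. They can denote $2^w$ pairwise disjoint sets $Z_i=\{i\}$.

Let a larger program spell out a run of an alternating Turing machine. Each node of the run carries two subprograms, meant to denote the cell under the head and the set of all other cells. The value $i$ then sees the history of cell $i$. A finite automaton can check that this history is consistent and fits the history of cell $i+1$. CHCs can simulate that automaton. The synthesizer is therefore solving a problem that needs alternating space about $2^w$, or deterministic time doubly exponential in $w$.

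### 2.2 Gaps: A Chain Is Enough

Over $(\mathbb Z,<)$, with no arithmetic, a fixed CHC language cannot produce arbitrarily many disjoint nonempty sets. It can still produce the nested sets $\{(x,y):y-x>r\}$.

A chain assigns a level to each state. Consider pairs of states whose levels sum to $s$. Among these pairs, the monotone condition "the first level is at most $i$ and the second is at most $s-i$" forces the first level to equal $i$. A first-order specification can restrict attention to these pairs, and so obtains $s+1$ disjoint cells.

### 2.3 Beyond Particular Theories

Neither reduction needs to know which subprograms denote the cells, or how many cells exist. We can therefore apply them to an unknown theory and to a machine that runs a given solver on its own encoding and contradicts the answer. That machine must run out of cells. Hence the solver takes time exponential in the number of cells.

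## 3 PROBLEMS AND INDICES

A background theory is given by its intended structure $M$. We assume that $M$ is many-sorted, with nonempty sorts, equality and a Boolean sort. Its signature may be infinite, provided that formulas can be parsed and sort-checked in polynomial time. A *constraint* is a quantifier-free formula. The size of a syntactic object is its length as a string.

### 3.1 Languages and Specifications

*Definition 3.1 (Language).* A *SemGuS$^\mu$ language* has a regular tree grammar, whose derivation trees are called *programs*. Each nonterminal has finitely many semantic relations. The relations are linearly ordered, and each is marked $\mu$ or $\nu$.

For every production $\pi: A\to\sigma(A_1,\dots,A_r)$ and relation $R$ of $A$, there is an equation $R(\bar z_R)=\mathit{body}_{\pi,R}$. The body is a first-order formula with free variables among $\bar z_R$. It may contain positive occurrences of relations of $A$, applied to the program itself, and of relations of $A_j$, applied to its $j$-th child.

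The *behavior* of a program is the solution of the equations of its root production, read as nested fixed points, with the children's relations given by their behaviors.

A *SemGuS language* has one relation per nonterminal, marked $\mu$. Its bodies are built from constraints and semantic atoms by $\wedge,\vee,\exists$. A language is *loop-free* if its bodies mention only relations of children.

This is Definition 3.3 of [23] after negated relations have been replaced by their duals, as in §4.3 of that paper. We omit the program argument of a relation.

*Definition 3.2 (Specifications and problems).* A *specification* is a first-order sentence over $M$ and the relations of the start symbol. A *query specification* is a Boolean combination of sentences built from constraints and semantic atoms by $\wedge,\vee,\exists$. A language and a specification form a *realizable* problem if the behavior of some program of the start symbol satisfies the specification. We consider four decision problems:

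- $\mathrm{Syn}^q_M$: realizability for SemGuS languages and query specifications.
- $\mathrm{Syn}_M$: realizability for SemGuS languages and arbitrary specifications.
- $\mathrm{Syn}^\mu_M$: realizability for SemGuS$^\mu$ languages and arbitrary specifications.
- $\mathrm{Ver}^\mu_M$: whether a given program of a given SemGuS$^\mu$ language satisfies a given specification.

Query specifications include positive and negative examples. They also include partial correctness with quantifier-free pre- and postconditions.

### 3.2 Three Indices of a Structure

*Definition 3.3 (Systems and indices).* A *system* $G$ consists of variables $\bar x$ and finitely many constraints $E_a(\bar x,\bar x')$, called *actions*. We require that the converse $a^{-1}$ of each action is also an action. Let $D$ be the set of valuations of $\bar x$, called *states*. For $X\subseteq D$, put
$$\Diamond_aX=\{x:\exists x'\in X.\ E_a(x,x')\},\qquad \Box_aX=D\setminus\Diamond_a(D\setminus X).$$
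A *positive term* is built from $\emptyset,D,\cup,\cap,\Diamond_a$. Let $\mathcal L(G)$ be the family of sets denoted by positive terms. Let $\mathcal B(G)$ be the family obtained by also allowing $\Box_a$; it is closed under complement. Define the following elements of $\mathbb N\cup\{\infty\}$:

- $\mathrm{cel}(G)$ is the supremum of the sizes of families of pairwise disjoint nonempty members of $\mathcal L(G)$.
- $\mathrm{sim}(G)$ is the number of classes of states, where two states are equivalent if they lie in the same members of $\mathcal L(G)$.
- $\mathrm{bis}(G)$ is the corresponding number for $\mathcal B(G)$.

For each of these indices $\iota$, let $\iota_M(n)$ be the maximum of $2$ and all $\iota(G)$ with $|G|\le n$.

We have $\mathrm{cel}\le\mathrm{sim}\le\mathrm{bis}$. When finite, the last two count similarity and bisimilarity classes [10]. We call $\iota_M$ *finite* if it is finite for every $n$.

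Let $G^k$ be the system with states $D^k$ whose actions apply an action of $G$ to one coordinate and leave the others unchanged.

**LEMMA 3.4 (INDICES MULTIPLY).** *Products of $k$ members of $\mathcal L(G)$ belong to $\mathcal L(G^k)$, and $\iota(G^k)\ge\iota(G)^k$ for each index. For every polynomial $q$ there is a polynomial $p$ with $\iota_M(n)^{q(n)}\le\iota_M(p(n))$.*

### 3.3 The Classification

Write $f\preceq g$ if there is a polynomial $p$ with $f(n)\le g(p(n))$ for all $n$. The *running time* $T(n)$ of a deterministic algorithm is the maximum of $n$ and its number of steps on instances of size at most $n$.

An *SMT oracle* decides first-order sentences in $M$ in one step. The sentences may use non-recursive definitions of named formulas, and writing them counts towards the running time.

**THEOREM 3.5 (CLASSIFICATION).** *Let $M$ be any background structure, and consider any row of this table.*

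| Problem | Complexity $f$ |
|---|---|
| $\mathrm{Syn}^q_M$ | $2^{\mathrm{cel}_M}$ |
| $\mathrm{Syn}_M$ | $2^{\mathrm{sim}_M}$ |
| $\mathrm{Syn}^\mu_M$ | $2^{\mathrm{bis}_M}$ |
| $\mathrm{Ver}^\mu_M$ | $\mathrm{bis}_M$ |

*(a) If an algorithm without an oracle decides the problem in time $T$, then $f\preceq T$. In particular, the problem is undecidable unless $f$ is finite. In the first three rows, this holds already for loop-free languages.*

*(b) If $f$ is finite, an algorithm with an SMT oracle decides the problem in time $T\preceq f$. In the first row, the algorithm is also given $\mathrm{cel}_M(p(n))$ for a fixed polynomial $p$.*

In the second and third rows, the algorithm in (b) is bottom-up enumeration. Thus, if any solver tailored to $M$ runs in time $T$, enumeration finishes within $T(p(n))$ steps and SMT calls for some polynomial $p$.

**COROLLARY 3.6 (DECIDABILITY).**

1. *$\mathrm{Syn}^q_M$ is decidable iff satisfiability of constraints is decidable and $\mathrm{cel}_M$ has a computable upper bound.*
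2. *$\mathrm{Syn}_M$ is decidable iff the first-order theory of $M$ is decidable and $\mathrm{sim}_M$ is finite.*
3. *Each of $\mathrm{Syn}^\mu_M$ and $\mathrm{Ver}^\mu_M$ is decidable iff that theory is decidable and $\mathrm{bis}_M$ is finite.*

## 4 SOLVING SEMGUS PROBLEMS

### 4.1 Encoding a Problem as a System

Let $\mathcal P$ be a problem of size $n$. Push negations inward, and introduce existential variables so that semantic atoms have only variables as arguments. The system $G_{\mathcal P}$ has all the variables of $\mathcal P$. It has the following actions and their converses:

- a test of $\gamma$, for each constraint $\gamma$ in $\mathcal P$;
- an assignment of an arbitrary value to $y$, for each variable $y$;
- the assignment $\bar z_R:=\bar y$, for each semantic atom $R(\bar y)$.

Its size is polynomial in $n$. We identify a value $r$ of a relation $R$ with the set of states in which $\bar z_R\in r$.

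**LEMMA 4.1 (BODIES ARE TERMS).** *Each body of $\mathcal P$ is expressed by a term over $\emptyset,D,\cup,\cap,\Diamond_a,\Box_a$ in the values of its relations. No $\Box_a$ is needed for a SemGuS body or for a constituent sentence of a query specification.*

### 4.2 Solving Arbitrary Specifications by Enumeration

The procedure EVAL computes the behavior of a program from the behaviors of its children by naive nested fixed-point iteration. It names each iterate and detects convergence with the oracle. To verify a program, we apply EVAL at every node and submit the specification to the oracle.

To synthesize a program, we use the standard enumeration modulo equivalence [3, 26].

```
Procedure ENUM(P)
  B[A] ← ∅ for each nonterminal A
  repeat
    for each production A → σ(A1,…,Ar) and b1 ∈ B[A1], …, br ∈ B[Ar]
      b ← EVAL(production, b1,…,br)
      if b is not equivalent to a member of B[A] then add b to B[A]
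  until nothing is added
  return whether some member of B[start] satisfies the specification
```

**THEOREM 4.2 (COST OF EVAL AND ENUM).** *With an SMT oracle, verification by EVAL takes time $\preceq\mathrm{bis}_M$. ENUM takes time $\preceq2^{\mathrm{sim}_M}$ on SemGuS problems and $\preceq 2^{\mathrm{bis}_M}$ on SemGuS$^\mu$ problems.*

### 4.3 Solving Query Specifications with a Finite Graph

Suppose that $\mathrm{cel}(G)=N<\infty$, and let $Z_1,\dots,Z_N\in\mathcal L(G)$ be disjoint and nonempty. Let $H$ be the graph on $\{1,\dots,N\}$ with an $a$-edge from $i$ to $j$ when $Z_i$ meets $\Diamond_aZ_j$. Call a set *open* if it is a union of members of $\mathcal L(G)$, and define
$$\alpha(X)=\{i: X\cap Z_i\neq\emptyset\}.$$

**LEMMA 4.3 ($\alpha$ IS EXACT).** *An open set $X$ is empty iff $\alpha(X)$ is empty. On open sets, $\alpha$ commutes with arbitrary unions, finite intersections and each $\Diamond_a$, where $\Diamond_a$ is interpreted in $H$ on the abstract side.*

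**THEOREM 4.4 ($H$ CAN BE FOUND).** *Given an instance $\mathcal P$ of $\mathrm{Syn}^q_M$ of size $n$ and a number $F\ge\mathrm{cel}(G_{\mathcal P})$, one can decide realizability in time $2^{\mathrm{poly}(n,F)}$ with an oracle for satisfiability of constraints.*

## 5 ENCODING COMPUTATIONS

### 5.1 Checking a Run One Cell at a Time

An *alternating machine* $\mathcal A$ is a tree grammar with start symbol $q_0$ and rules of the forms
$$q\to\mathsf{acc},\qquad q\to\mathsf{and}(q',q''),\qquad q\to\mathsf{step}_{r,w,d}(q').$$
A step reads $r\in\{0,1\}$, writes $w\in\{0,1\}$ and moves by $d=\pm1$. A *run* is a finite derivation tree. Put $\delta(u)=d$ at step nodes and $\delta(u)=0$ elsewhere. Let $\mathrm{pos}(v)$ be the sum of $\delta$ over the proper ancestors of $v$.

A run is *legal* if all positions are nonnegative and every step reads what the nearest step above it at the same position wrote, or $0$ if there is no such step. It uses *space $s$* if all positions are below $s$.

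Deterministic machines below have one tape, initially blank. We use the simulation of time by alternating space [7] in the following form. From a deterministic machine $U$ one can compute in polynomial time an alternating machine $\mathrm{alt}(U)$ that has a legal run iff $U$ accepts. If $U$ accepts within $t\ge2$ steps, some legal run uses space $O(\log t)$. The constant is independent of $U$, because $\mathrm{alt}(U)$ stores only the coordinates of a tableau entry on its tape and keeps the entry in its control state.

A *marking* of a run maps its nodes to $\{0,1\}$. We define two properties of markings by conditions on the root and on every edge from a node $u$ to a child $v$.

| | at the root | if $\delta(u)=0$ | if $\delta(u)=1$ | if $\delta(u)=-1$ |
|---|---|---|---|---|
| $\mathrm{First}(\tau)$ | $\tau=1$ | $\tau(v)=\tau(u)$ | $\tau(v)=0$ | $\tau(u)=0$ |
| $\mathrm{Next}(\tau,\tau')$ | $\tau'=0$ | $\tau'(v)=\tau'(u)$ | $\tau'(v)=\tau(u)$ | $\tau(v)=\tau'(u)$ |

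$\mathrm{Next}(\tau,\tau')$ also requires every step marked $1$ by $\tau$ to read what the nearest such step above it wrote, or $0$ if there is none.

**LEMMA 5.1 (MARKINGS CERTIFY RUNS).** *A run is legal iff there are markings $\tau_0,\tau_1,\dots$ with $\mathrm{First}(\tau_0)$ and $\mathrm{Next}(\tau_i,\tau_{i+1})$ for all $i$. In that case, $\tau_i$ marks exactly the nodes at position $i$.*

### 5.2 Encoding Machines with One Example

Fix a system $G$. Let $X$ be a nonterminal that generates the positive terms. Their meaning is given by loop-free CHCs. For example, the clause for $\Diamond_a$ is
$$\mathit{Sem}(\bar x)\leftarrow E_a(\bar x,\bar x')\wedge\mathit{Sem}^{\mathrm{child}}(\bar x').$$

Add two children of type $X$ to every rule of $\mathcal A$. A program of $q_0$ is now a run in which every node $v$ has two *guards* $Y^0_v,Y^1_v\in\mathcal L(G)$. A *trace* of a state $e$ is a marking $\tau$ with $e\in Y_v^{\tau(v)}$ for all $v$. A state may have no trace, or several.

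Let $\mathrm{Zero}(\tau)$ say that $\tau$ is identically $0$, and let $\mathrm{Diff}(\tau,\tau')$ say that $\tau\ne\tau'$. View First and Zero as properties of pairs that ignore the second marking. All four properties are definable in monadic second-order logic on trees over a fixed alphabet. Hence one fixed deterministic bottom-up tree automaton $\Delta$ recognizes them, with an accepting set $F_P$ for each property $P$.

Code the states of $\Delta$ by Boolean vectors. Give each nonterminal of $\mathcal A$ a relation $\mathit{Sem}(e,e',m)$. For an operator $\sigma$ with $j$ children in the run, include the following clause for all bits $b,b'$ and automaton states $m_1,\dots,m_j$:
$$\mathit{Sem}\big(e,e',\Delta(\sigma,b,b',m_1,\dots,m_j)\big)\ \leftarrow\ e\in Y^{b}\ \wedge\ e'\in Y^{b'}\ \wedge\ \bigwedge_{i\le j}\mathit{Sem}^{\text{child }i}(e,e',m_i).$$
By induction on the run, $\mathit{Sem}(e,e',m)$ holds iff some trace of $e$ and some trace of $e'$ together take $\Delta$ to $m$. Define
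$$\mathrm{May}_P(e,e')=\bigvee_{m\in F_P}\mathit{Sem}(e,e',m),\qquad \mathrm{Must}_P(e,e')=\mathrm{May}_P(e,e')\wedge\bigwedge_{m\notin F_P}\neg\mathit{Sem}(e,e',m),$$
where $m$ ranges over states of $\Delta$.

The problem EXAMPLE-OF$(G,\mathcal A)$ adds three productions and has start symbol $S$. Every right-hand side below refers to the child.

| Production | Clauses |
|---|---|
| $C\to\mathsf{base}(q_0)$ | $\mathrm{Chain}(e)\leftarrow\mathrm{May}_{\mathrm{Zero}}(e,e)$ |
| $C\to\mathsf{extend}(C)$ | $\mathrm{Chain}(e)\leftarrow\mathrm{May}_{\mathrm{Next}}(e,e')\wedge\mathrm{Chain}(e')$ |
| $S\to\mathsf{top}(C)$ | $\mathrm{Out}(\mathit{true})\leftarrow\mathrm{May}_{\mathrm{First}}(e,e)\wedge\mathrm{Chain}(e)$ |
| | $\mathrm{Out}(\mathit{false})\leftarrow\mathrm{May}_{\mathrm{Diff}}(e,e)$ |

Both productions of $C$ also copy $\mathit{Sem}(e,e',m)$ from the child for every state $m$ of $\Delta$. To keep one relation per nonterminal, we store $\mathrm{Chain}(e)$ as $\mathit{Sem}(e,e,\star)$ for a fresh code $\star$. The specification is
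$$\mathrm{Out}(\mathit{true})\wedge\neg\mathrm{Out}(\mathit{false}).$$
The SemGuS$^\mu$ problem EXAMPLE-OF$^\mu(G,\mathcal A)$ is the same, except that $X$ may also use $\Box_a$.

**THEOREM 5.2 (EXAMPLE-OF SIMULATES MACHINES).** *If EXAMPLE-OF$(G,\mathcal A)$ is realizable, then $\mathcal A$ has a legal run. If $\mathcal A$ has a legal run in space $s<\mathrm{cel}(G)$, then the problem is realizable. The same holds for EXAMPLE-OF$^\mu$ with $\mathrm{bis}$ in place of $\mathrm{cel}$.*

### 5.3 Encoding Machines with a Quantified Specification

The problem WINDOW-OF$(G,\mathcal A)$ builds the nonterminals $X$ and $q$ as in §5.2, but over $G^2$. Its start production is $S\to\mathsf{top}(X,X,q_0)$. Let $W^+$ and $W^-$ be the sets denoted by the first two children. The relation of $S$ copies that of the third child, and uses two fresh codes to expose membership in $W^+$ and $W^-$.

Write $\Omega$ for $W^+\setminus W^-$. The specification, which has one quantifier alternation, is
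$$\big(\exists e\in\Omega.\ \mathrm{Must}_{\mathrm{First}}(e,e)\big)\ \wedge\ \big(\forall e\in\Omega\ \exists e'\in\Omega.\ \mathrm{Must}_{\mathrm{Next}}(e,e')\big).$$

**THEOREM 5.3 (WINDOW-OF SIMULATES MACHINES).** *If WINDOW-OF$(G,\mathcal A)$ is realizable, then $\mathcal A$ has a legal run. If $\mathcal A$ has a legal run in space $s<\mathrm{sim}(G)$, then the problem is realizable.*

All three encodings are loop-free and computable in polynomial time. The machine affects only the grammar. The meaning of the operators and the specification depend only on $G$.

### 5.4 Encoding Clocks as Verification Problems

A sentence of least fixed-point logic (LFP) over $M$ translates in polynomial time into an instance of $\mathrm{Ver}^\mu_M$. Push negations inward, turn parameters of fixed points into arguments, and attach the resulting equations to a grammar with one program, as in [23, Theorem 4.8].

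**LEMMA 5.4 (CLOCKS).**

*(a) From $G$ one can compute in polynomial time an LFP formula that, if $\mathrm{bis}(G)<\infty$, defines a total preorder on $D$ whose classes are those counted by $\mathrm{bis}(G)$.*

*(b) If $\mathrm{bis}(G)=\infty$, some LFP formula defines a total preorder of order type $\omega$ on a subset of $D^2$.*

### 5.5 From Encodings to Time Bounds

**LEMMA 5.5 (DIAGONALIZATION).** *Let $I(G,U)$ be a polynomial-time computable instance of a decision problem that is positive only if $U$ accepts. Suppose that an algorithm decides these instances in time $T$. Then there are a polynomial $p$ and a constant $c$ such that, for every $G$, some machine $U_G$ accepts within $T(p(|G|))^c$ steps although $I(G,U_G)$ is negative.*

## 6 COMPARING SYNTHESIS AND VERIFICATION

When $\mathrm{bis}_M$ is finite, the last two rows of Theorem 3.5 differ by one exponential. When it is not, the difference disappears.

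**THEOREM 6.1 (SYNTHESIS COLLAPSES TO VERIFICATION).** *If $\mathrm{bis}_M$ is not finite, then $\mathrm{Syn}^\mu_M$ and $\mathrm{Ver}^\mu_M$ are equivalent under polynomial-time many-one reductions.*

At the lowest complexity levels, a verifier can replace the oracle.

**THEOREM 6.2 (TRANSFER WITHOUT AN ORACLE).** *Let $k\in\{1,2\}$. If $\mathrm{Ver}^\mu_M$ is in $k$-EXPTIME, then $\mathrm{Syn}^\mu_M$ is in $(k+1)$-EXPTIME. For $k=1$, all three synthesis problems are then 2EXPTIME-complete.*

The next theorem shows that all three indices are needed.

**THEOREM 6.3 (CONCRETE THEORIES).** *The following table holds, where a complexity class denotes completeness for that class. The ordered structures have no numerals, and bit-vectors have the usual same-width operations.*

| $M$ | $\mathrm{Syn}^q_M$ | $\mathrm{Syn}_M$ | $\mathrm{Syn}^\mu_M$ | $\mathrm{Ver}^\mu_M$ |
|---|---|---|---|---|
| $(\mathbb Q,<)$; bit-vectors with unary widths | 2EXPTIME | 2EXPTIME | 2EXPTIME | EXPTIME |
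| bit-vectors with binary widths | 3EXPTIME | 3EXPTIME | 3EXPTIME | 2EXPTIME |
| sets with membership, $(\mathbb N,2^{\mathbb N},\in)$ | decidable | decidable | undecidable | undecidable |
| $(\mathbb Z,<)$ | 2EXPTIME | undecidable | undecidable | undecidable |
| linear integer arithmetic | undecidable | undecidable | undecidable | undecidable |

The third row strengthens the distinction between the two frameworks drawn in [23, Theorem 4.9]. Over that theory, one can decide whether a SemGuS problem has any solution, but not whether one given SemGuS$^\mu$ program is correct.

The fourth row shows that plain SemGuS has no analogous one-exponential relationship. Its verification problem over $(\mathbb Z,<)$ is decidable, because least solutions of CHCs with order constraints are effectively definable by gap-order constraints [24], and hence in Presburger arithmetic. Its synthesis problem is undecidable even without loops.

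## 7 RELATED WORK

*Decidability and Complexity of Synthesis.* Caulfield et al. [6] study syntax-guided synthesis one theory at a time. Kim et al. [13] treat imperative programs over integers and over finite domains. Kim [12] proves $\Sigma^0_3$-completeness for a Turing-complete language, and observes that enumeration is optimal there in the sense of computability. Krogmeier et al. [17] give tight bounds for coherent uninterpreted programs. Krogmeier and Madhusudan [16] give a general sufficient condition, based on tree automata, for decidable learning from examples. To our knowledge, no earlier work gives matching upper and lower bounds for all background structures.

*Symbolic Transition Systems.* Henzinger, Majumdar and Raskin [10] relate finite similarity and bisimilarity quotients to the termination of symbolic algorithms. The upper bounds in §4.2 follow their approach. Our lower bounds show that, for synthesis over a whole theory, these quotients constrain every algorithm.

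*Fixed-Point Logics.* The SemGuS$^\mu$ results build on finite model theory. Lemma 5.4(a) adapts the ordering of types of Abiteboul and Vianu [2]. The link between infinitely many types, unbounded inductions and definable arithmetic is also known; see [5]. The decidability criterion for $\mathrm{Ver}^\mu_M$ is an adaptation of those ideas.

The closest predecessor of the third row of Theorem 3.5 is the work of Abiteboul, Vardi and Vianu [1], which characterizes relational exponential time on finite structures by alternating iteration of first-order operators. Those operators may use negation. The first two rows concern CHCs, which may not.

*Lower-Bound Techniques.* Checking a computation one cell at a time goes back to lower bounds for automata intersection [15, 25]. The $\forall\exists$ specification in §5.3 resembles those used for HyperLTL satisfiability [8, 21]. Lemma 5.5 is a self-reference argument in the tradition of Fischer and Rabin [9]. Theorem 6.1 treats programs as data, as in [14].

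## 8 CONCLUSION

Three indices determine the worst-case cost of semantics-guided synthesis over any structure, and one of them also determines the cost of SemGuS$^\mu$ verification. The classification does not limit gains on particular instances, or improvements absorbed by polynomial rescaling. For an index of tower-like growth, rescaling absorbs the exponential itself.

Extending the verification lower bound to algorithms with an SMT oracle would separate PSPACE from EXPTIME, already over the Booleans. We have also not classified verification for plain SemGuS, or synthesis for purely universal specifications.

## A PROOFS OF THEOREMS

### A.1 Indices and Upper Bounds

**PROOF OF LEMMA 3.4.** Copy a term for $X$ using the actions on coordinate $j$. The copy denotes $\{(x_1,\dots,x_k):x_j\in X\}$. Intersecting such sets gives products. Products drawn from a disjoint family are disjoint, and two tuples are separated whenever they are separated in one coordinate. This proves the three inequalities.

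The size of $G^k$ is polynomial in $|G|$ and $k$, which gives the last claim. If $\iota_M(n)=2$ only by convention, use the system with one Boolean variable and tests for its two values. All its indices equal $2$. □

**PROOF OF LEMMA 4.1.** A constraint $\gamma$ denotes $\Diamond_aD$, where $a$ tests $\gamma$. An atom $R(\bar y)$ denotes $\Diamond_aR$, where $a$ is $\bar z_R:=\bar y$. Conjunction and disjunction are $\cap$ and $\cup$. The quantifiers $\exists y$ and $\forall y$ are $\Diamond_a$ and $\Box_a$, where $a$ assigns an arbitrary value to $y$. □

**PROOF OF THEOREM 4.2.** For a SemGuS problem, let $\mathcal F=\mathcal L(G_{\mathcal P})$ and $N=\max(2,\mathrm{sim}(G_{\mathcal P}))$. For a SemGuS$^\mu$ problem, use $\mathcal B$ and $\mathrm{bis}$ instead. We may assume that $N$ is finite. Members of $\mathcal F$ are unions of classes. So $\mathcal F$ has at most $2^N$ members, and its strict chains have at most $N+1$.

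By Lemma 4.1 and induction on the execution, every iterate computed by EVAL lies in $\mathcal F$. Each fixed-point iteration is monotone, so it stabilizes within $N+1$ rounds. At most $n$ iterations are nested. Hence EVAL, and verification of a whole program, take $N^{\mathrm{poly}(n)}$ steps.

ENUM retains at most $K=n2^{nN}$ behaviors. It runs for at most $K+1$ rounds and tries at most $nK^n$ combinations in each. The behavior of a program depends only on its root production and its children's behaviors. By induction on programs, all behaviors have therefore been found when ENUM stops.

Since iterates are named, query lengths are polynomial in the number of iterates computed. The total time of ENUM is at most $2^{N^{\mathrm{poly}(n)}}$. Lemma 3.4 gives the stated bounds. □

**PROOF OF LEMMA 4.3.** First consider members of $\mathcal L(G)$. Maximality of $N$ has two consequences.

1. Every nonempty $X$ meets some $Z_i$. Otherwise we could add $X$ to the family.
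2. If $X$ and $Y$ both meet $Z_i$, then $X\cap Y$ meets $Z_i$. Otherwise we could replace $Z_i$ by $X\cap Z_i$ and $Y\cap Z_i$.

These prove the claims about emptiness and intersection. The claim about unions is immediate.

Next, $Z_i$ meets $\Diamond_aX$ iff $\Diamond_{a^{-1}}Z_i$ meets $X$. By (1) and (2), this holds iff some $Z_j$ meets both $\Diamond_{a^{-1}}Z_i$ and $X$. That says exactly that $H$ has an $a$-edge from $i$ to some $j\in\alpha(X)$.

The claims extend to open sets because $\cap$ and $\Diamond_a$ distribute over arbitrary unions. □

**PROOF OF THEOREM 4.4.** Let $G=G_{\mathcal P}$. For the analysis, fix a disjoint family of maximum size $N\le F$, with its $H$ and $\alpha$. Emptiness of a positive term is a satisfiability question about a constraint.

*Finding a family.* For every graph on at most $F$ nodes whose edges are labeled by actions, and for every node $u$ of it, define
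$$\chi^0_u=D,\qquad \chi^{r+1}_u=\bigcap_{u\to_a v}\Diamond_a\chi^r_v .$$
Let $\mathcal C$ consist of all the terms $\chi_u^{F^2}$. Their number and their sizes are $2^{\mathrm{poly}(n,F)}$.

One of these graphs is $H$. Evaluated in $H$, its term $\chi^r_u$ denotes the nodes that simulate $u$ for $r$ steps. These relations decrease with $r$, and reach the simulation preorder by $r=N^2$. Simulation preserves positive terms. By Lemma 4.3, a term for $Z_u$ denotes $\{u\}$ in $H$, so only $u$ simulates $u$. Thus, for every $u$, some member of $\mathcal C$ has image $\{u\}$ under $\alpha$.

Call a nonempty $X\in\mathcal C$ *indivisible* if any two members of $\mathcal C$ that meet $X$ also meet each other. This can be tested with the oracle. By Lemma 4.3 and the previous paragraph, $X$ is indivisible iff $\alpha(X)$ is a singleton. A greedily chosen maximal disjoint family of indivisible sets therefore has exactly $N$ members. From now on, use this family as $Z_1,\dots,Z_N$, and compute its graph $H$ with the oracle.

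*Solving the problem.* SemGuS bodies are continuous, so a behavior is the union of its finite iterates. By induction on programs and Lemmas 4.1 and 4.3, every behavior is open, and its image under $\alpha$ is obtained by solving the same equations in $H$.

A constituent sentence of the specification is true iff its term denotes a nonempty set, and this too can be read in $H$. It therefore suffices to run ENUM in $H$, where each nonterminal has at most $2^N$ behaviors. □

### A.2 Lower Bounds

**PROOF OF LEMMA 5.1.** For a legal run, let $\tau_i$ mark the nodes at position $i$. The conditions follow directly from the definition of $\mathrm{pos}$ and from legality.

Conversely, suppose that the markings are given. We show by induction on depth that $\mathrm{pos}(v)\ge0$, and that $\tau_i(v)=1$ iff $\mathrm{pos}(v)=i$. The root conditions give the base case. For an edge from $u$ to $v$ there are three cases.

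- If $\delta(u)=0$, then $\tau_i(v)=\tau_i(u)$ for all $i$.
- If $\delta(u)=1$, then $\tau_0(v)=0$ and $\tau_{i+1}(v)=\tau_i(u)$ for all $i$.
- If $\delta(u)=-1$, then $\tau_0(u)=0$, so $\mathrm{pos}(u)\ge1$. Moreover, $\tau_i(v)=\tau_{i+1}(u)$ for all $i$.

Each case gives the claim at $v$. The reading condition in $\mathrm{Next}(\tau_i,\tau_{i+1})$ now says that all steps at position $i$ read correctly. □

**PROOF OF THEOREM 5.2.** Take a solution with $\ell$ uses of $\mathsf{extend}$. Since $\mathrm{Out}(\mathit{false})$ fails, each state has at most one trace. Since $\mathrm{Out}(\mathit{true})$ holds, there are states $e_0,\dots,e_\ell$ whose unique traces satisfy $\mathrm{First}(\tau_0)$, $\mathrm{Next}(\tau_i,\tau_{i+1})$ for $i<\ell$, and $\mathrm{Zero}(\tau_\ell)$. Two zero markings satisfy Next, so we can continue the sequence with zero markings. By Lemma 5.1, the run is legal. This argument makes no assumption about the guards.

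Conversely, take a legal run in space $s<\mathrm{cel}(G)$ and disjoint nonempty sets $Z_0,\dots,Z_s\in\mathcal L(G)$. Choose the guards
$$Y^1_v=Z_{\mathrm{pos}(v)},\qquad Y^0_v=\bigcup_{i\ne\mathrm{pos}(v)}Z_i. \tag{$*$}$$
The two guards at each node are disjoint, so $\mathrm{Out}(\mathit{false})$ fails. The trace of a state in $Z_i$ marks exactly the nodes at position $i$, and for $i=s$ it is zero. With $s$ uses of $\mathsf{extend}$, $\mathrm{Out}(\mathit{true})$ holds.

If $s<\mathrm{bis}(G)$, choose finitely many members of $\mathcal B(G)$ that separate $s+1$ states. The Boolean algebra they generate has at least $s+1$ atoms. Use these as the sets $Z_i$. □

**PROOF OF THEOREM 5.3.** A solution yields states $e_0,e_1,\ldots\in\Omega$ with $\mathrm{Must}_{\mathrm{First}}(e_0,e_0)$ and $\mathrm{Must}_{\mathrm{Next}}(e_i,e_{i+1})$ for all $i$. The formula $\mathrm{Must}_P(e,e')$ says that both states have traces and that every pair of their traces satisfies $P$. Choose one trace of each $e_i$ and apply Lemma 5.1.

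For the converse, let $s<\mathrm{sim}(G)$. Choose finitely many members of $\mathcal L(G)$ that separate $s+1$ states. Take a maximal chain in the finite lattice that they generate with $\emptyset$ and $D$. If $X\subsetneq X'$ are consecutive in the chain, no member $Y$ of this lattice separates two states of $X'\setminus X$. Otherwise $X\cup(Y\cap X')$ would lie strictly between them. The chain therefore has at least $s+1$ steps. After deleting members, we obtain
$$\emptyset=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_{s+1}=D.$$

Put $\rho(x)=i$ for $x\in X_{i+1}\setminus X_i$. By Lemma 3.4, the following sets belong to $\mathcal L(G^2)$:
$$Z_i=X_{i+1}\times X_{s-i+1},\qquad W^+=\bigcup_{i=0}^sZ_i,\qquad W^-=\bigcup_{i=0}^s X_i\times X_{s-i+1}.$$
A pair $(x,y)$ is in $W^+$ iff $\rho(x)+\rho(y)\le s$. It is in $W^-$ iff $\rho(x)+\rho(y)<s$. Hence $\Omega$ is the disjoint union of the nonempty sets
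$$Z_i\cap\Omega=\{(x,y):\rho(x)=i,\ \rho(y)=s-i\},\qquad 0\le i\le s.$$

Give a legal run in space $s$ the guards $(*)$. Each $e\in Z_i\cap\Omega$ has exactly one trace, which marks the nodes at position $i$. Any element of $Z_0\cap\Omega$ witnesses the first conjunct of the specification. For $e\in Z_i\cap\Omega$, any element of $Z_{\min(i+1,s)}\cap\Omega$ witnesses the second. □

**PROOF OF LEMMA 5.4.** Let $\sim_0$ relate all states. Let $x\sim_{i+1}y$ if $x$ and $y$ lie in the same sets $\Diamond_aC$, where $a$ ranges over actions and $C$ over classes of $\sim_i$. By induction, $\sim_{i+1}$ refines $\sim_i$, and each $\sim_i$ has finitely many classes, all in $\mathcal B(G)$. Every member of $\mathcal B(G)$ is a union of classes of some $\sim_i$. So the sequence stabilizes at a finite stage iff $\mathrm{bis}(G)$ is finite. In that case its final classes are those counted by $\mathrm{bis}(G)$.

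(a) View $G$ as a structure of a fixed signature, with a sort of states, a linearly ordered sort of actions, and a ternary edge relation. For a binary relation $\prec$ on states, write $x\sim y$ for $\neg(x\prec y)\wedge\neg(y\prec x)$. Write $\mathrm{Has}(x,a,z)$ for $\exists z'.\,E_a(x,z')\wedge z'\sim z$. Starting from the empty relation, repeatedly add to $\prec$ all pairs $(x,y)$ such that $x\sim y$ and
$$\exists a,z.\ \neg\mathrm{Has}(x,a,z)\wedge\mathrm{Has}(y,a,z)\wedge\forall a',z'.\ \big[(a'<a\vee(a'=a\wedge z'\prec z))\to(\mathrm{Has}(x,a',z')\leftrightarrow\mathrm{Has}(y,a',z'))\big].$$
This step orders each current class lexicographically by the classes that its states can reach. By induction, stage $i$ linearly orders the classes of $\sim_i$.

The limit is defined by one fixed formula of inflationary fixed-point logic. Kreutzer's theorem [18] states that every such formula is equivalent, on all structures, to an LFP formula. In that fixed LFP formula, replace state variables by tuples and action variables by Boolean vectors, with unused codes denoting empty actions. Then substitute the constraints $E_a$. This takes polynomial time, and $\neg(y\prec x)$ is the required preorder.

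(b) Consider the least fixed point of
$$\mathrm{Apart}(x,y)=\bigvee_a\big(\psi_a(x,y)\vee\psi_a(y,x)\big),$$
$$\psi_a(x,y)=\exists x'.\ E_a(x,x')\wedge\forall y'.\ (E_a(y,y')\to\mathrm{Apart}(x',y')).$$
Its $i$-th stage is the complement of $\sim_i$, so every finite stage adds a pair. By the stage comparison theorem [22], the preorder that compares members of a least fixed point by their stage of entry is LFP-definable. Restrict it to the least set that contains its first class and is closed under passing to the next class. The result has order type $\omega$. □

**PROOF OF LEMMA 5.5.** For a machine code $w$ and a string $y$, let $w[y]$ be the machine that writes $y$ on its blank tape and then behaves as $w$. Its code is computable in polynomial time.

Let $V$ be the following fixed machine. On input $(w,G)$, it computes $I(G,w[w,G])$, runs the given algorithm, and accepts iff the answer is negative. Put $U_G=V[V,G]$. Then $U_G$ accepts iff $I(G,U_G)$ is negative. Simulation on one tape has polynomial overhead, so $U_G$ halts within $T(p(|G|))^c$ steps for suitable $p$ and $c$.

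If the instance were positive, $U_G$ would accept by hypothesis and reject by construction. So the instance is negative, and $U_G$ accepts. □

**PROOF OF THEOREM 3.5.** Part (b) follows from Theorems 4.2 and 4.4. In the latter, take $F=\mathrm{cel}_M(p(n))$, where $p$ bounds $|G_{\mathcal P}|$. Since $F\ge2$, we have $\mathrm{poly}(n,F)\le F^{\mathrm{poly}(n)}$, and Lemma 3.4 applies.

*Part (a) for synthesis.* For the three rows, let $I(G,U)$ be EXAMPLE-OF, WINDOW-OF and EXAMPLE-OF$^\mu$, respectively, applied to $(G,\mathrm{alt}(U))$. Let $\iota$ be the index of the row. By Theorems 5.2 and 5.3, Lemma 5.5 applies.

The machine $\mathrm{alt}(U_G)$ has a legal run in space $O(\log T(p(|G|)))$, but its instance is unrealizable. The same theorems imply that this space is at least $\iota(G)$. Hence $\iota_M(n)\le c'\log T(p(n))$ for a constant $c'$.

Choose $k$ with $2^{k-1}\ge c'$. By Lemma 3.4, there is a polynomial $p'$ with
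$$c'\,\iota_M(n)\le\iota_M(n)^k\le\iota_M(p'(n))\le c'\log T(p(p'(n))).$$
Thus $2^{\iota_M}\preceq T$.

*Part (a) for verification.* Given a clock from Lemma 5.4, use its classes as times and tape positions. The computation tableau of $U$ is then a simultaneous least fixed point, with one relation for each possible tableau entry [11, 19]. This system has size polynomial in $U$ and the clock formula.

If some $G$ has $\mathrm{bis}(G)=\infty$, its clock gives a reduction from acceptance of Turing machines to $\mathrm{Ver}^\mu_M$, which is therefore undecidable.

Otherwise, we obtain in polynomial time an instance $I(G,U)$ that is positive iff $U$ accepts in fewer than $\mathrm{bis}(G)$ steps. Lemma 5.5 gives $\mathrm{bis}_M(n)\le T(p(n))^c$, where we may take $c$ to be an integer. By Lemma 3.4,
$$\mathrm{bis}_M(n)^c\le\mathrm{bis}_M(p'(n))\le T(p(p'(n)))^c$$
for some polynomial $p'$. Thus $\mathrm{bis}_M\preceq T$. □

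**PROOF OF COROLLARY 3.6.** Sufficiency follows from Theorems 4.2 and 4.4. For necessity, a specification that mentions no semantic relation can express any first-order sentence. A query specification can express satisfiability of any constraint. The conditions on the indices follow from Theorem 3.5(a), since the running time of a decision procedure is a computable function. □

### A.3 Synthesis and Verification

**PROOF OF THEOREM 6.1.** To reduce verification to realizability, give each node of the program its own nonterminal, with one production and copies of the original relations.

For the converse, fix a clock of order type $\omega$ from Lemma 5.4(b). Addition and multiplication on its classes are LFP-definable by recursion. Hence so is every computable relation on $\mathbb N$. A number written in binary has a definition of polynomial size.

Code grammars and derivation trees by numbers. There are then fixed formulas for the following two relations:

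- $\mathrm{Root}(g,c,\pi)$: the number $c$ codes a program of grammar $g$ with root production $\pi$.
- $\mathrm{Child}(c,j,c')$: the number $c'$ codes the $j$-th child of the tree coded by $c$.

Their definitions do not involve the given semantics, so we may treat them as background predicates.

Given a problem with grammar $g$, add an argument $c$ to every semantic relation, keeping the marks and the order. Use the equations
$$R(c,\bar z)=\bigvee_\pi\Big(\mathrm{Root}(g,c,\pi)\wedge\exists c_1,\dots,c_r.\ \bigwedge_j\mathrm{Child}(c,j,c_j)\wedge\mathit{body}'_{\pi,R}\Big).$$
Here $\pi$ ranges over the productions of the nonterminal of $R$. The formula $\mathit{body}'$ passes $c$ to atoms about the program itself, and $c_j$ to atoms about its $j$-th child.

We claim that if $c$ codes a program $t$, then the relations $R(c,\cdot)$ form the behavior of $t$. We use the game characterization of fixed-point systems [4, Theorem 4.8]. At an atom, the verifier names a set of atoms that makes its body true, and the opponent picks one. Infinite plays are judged by a parity condition that depends only on the relation symbols. An atom is true iff the verifier wins from it.

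From $R(c,\bar z)$, the verifier need only name atoms at $c$ or at codes of children of $t$. By induction on $t$, she wins from a child atom iff it is true in that child's behavior. The parity condition ignores finite prefixes. She therefore wins from $R(c,\bar z)$ iff she wins the game for the root equations of $t$ with the children's behaviors fixed. This proves the claim.

Realizability now says that some $c$ codes a program of the start symbol whose relations $R(c,\cdot)$ satisfy the specification. This is a single verification instance of polynomial size. □

**PROOF OF THEOREM 6.2.** Write $\exp_k$ for the $k$-fold iterated exponential. For a problem $\mathcal P$ of size $n$, Theorem 3.5(a) gives $N=\mathrm{bis}(G_{\mathcal P})\le\exp_k(\mathrm{poly}(n))$.

Number the classes using Lemma 5.4(a). Addition on class numbers is LFP-definable, so class $i$ has a definition of size $\mathrm{poly}(n+\log(i+2))$. Ask the verifier which classes exist, stopping at the first that does not. Then ask, for all $a,i,j$, whether there is an $a$-edge from class $i$ to class $j$.

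There are $\mathrm{poly}(n)N^2$ questions, each of size $\exp_{k-1}(\mathrm{poly}(n))$. They can all be answered in time $\exp_{2k-1}(\mathrm{poly}(n))$, and $2k-1\le k+1$.

The answers determine all operations of $\mathcal B(G_{\mathcal P})$ on sets of class numbers. ENUM, including its final check of the specification, can now run without an oracle in time $\exp_{k+1}(\mathrm{poly}(n))$.

For hardness, let $G$ be the Boolean system from the proof of Lemma 3.4. Take a machine that runs in doubly exponential time, and let $U_y$ write $y$ and then run that machine. For $r$ a sufficiently large polynomial in $|y|$, we have $\mathrm{cel}(G^r)\ge2^r$, which exceeds the space needed by $\mathrm{alt}(U_y)$. So EXAMPLE-OF$(G^r,\mathrm{alt}(U_y))$ is realizable iff $U_y$ accepts. □

**PROOF OF THEOREM 6.3.**

*Rationals and bit-vectors.* Over $(\mathbb Q,<)$, represent a definable set by the order types of its states. Over bit-vectors, list its states. There are exponentially many of these for rationals and unary widths, and doubly exponentially many for binary widths. All operations can be computed directly, so EVAL and ENUM give the upper bounds without an oracle.

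For the first row, hardness follows from powers of the Boolean system, using Theorem 5.2 for synthesis and the tableau construction for verification. For the second row, use the system with the test $x=0$, increment and decrement on $w$ bits. It has size $O(\log w)$, and all its indices equal $2^w$.

*Integers.* Over linear integer arithmetic, the same three actions define every singleton, so all indices are infinite.

Over $(\mathbb Z,<)$, let $a$ be the action $x<x'\wedge x'<y\wedge y'=y$. For $r\ge1$, the set $\Diamond_a^rD$ is $\{(x,y):y-x>r\}$. Hence $\mathrm{sim}$ and $\mathrm{bis}$ are infinite.

A constituent sentence of a query specification is true iff it has a finite derivation. Such a derivation mentions finitely many values and depends only on their order. So $\mathrm{Syn}^q$ is the same problem over $\mathbb Z$ and over $\mathbb Q$.

*Sets with membership.* The first-order theory is decidable, as a fragment of the monadic second-order theory of $(\mathbb N,<)$ [20]. The equation
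$$\mathrm{Fin}(A)=_\mu(\forall x.\,x\notin A)\vee\exists x,B.\ \mathrm{Fin}(B)\wedge\forall y.\,(y\in A\leftrightarrow y\in B\vee y=x)$$
has infinitely many distinct iterates. By Lemma 4.1 they all lie in one family $\mathcal B(G)$, so $\mathrm{bis}_M$ is not finite.

It remains to show that $\mathrm{sim}(G)$ is finite for every $G$. Let $G$ have at most $k\ge1$ variables of each sort. Fix a finite set $Q$ and a family $\mathcal S$ of nonempty proper subsets of $Q$ with these properties:

1. Every Venn region of at most $2k$ distinct members of $\mathcal S$ contains at least $2k$ points.
2. Every membership pattern on at most $2k$ distinct points is realized by at least $2k$ members of $\mathcal S$.

A family of $|Q|$ independent uniformly random subsets works for large $Q$. There are polynomially many requirements, and each fails with exponentially small probability.

The *regions* of a state are the Venn regions of its sets, with the values of its element variables removed. A region is *large* if it has at least $|Q|$ elements. Call states $s$ and $s'$ *alike* if they satisfy the same atomic formulas and their corresponding regions have equal sizes or are both large. This equivalence has finitely many classes. We show that $s'$ simulates $s$ whenever they are alike. By symmetry, they then satisfy the same positive terms.

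After permuting $\mathbb N$, assume that the element values and the small regions of $s$ and $s'$ coincide. Let $K$ be their finite union. Fix a copy of $Q$ in each large region of $s'$. There is at least one such region.

Answer transitions from $s$ one value at a time, maintaining a partial isomorphism on the values of the current and the next state, as follows.

- Booleans and elements of $K$ map to themselves. The sets of $s$ map to the corresponding sets of $s'$.
- Any other element lies in a large region of $s$. It maps into the copy of $Q$ in the corresponding region of $s'$.
- Any other set $B$ maps to the union of $B\cap K$ and one member of $\mathcal S$ in each copy of $Q$. Distinct sets currently in use receive distinct members in each copy.

At most $2k$ values of each sort are in use at once. Property (1) supplies a fresh image for a new element, with the required memberships. Property (2) does the same for a new set. The image of a new set splits a copy of $Q$, so it differs from every set of $s'$.

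Actions are quantifier-free, so the partial isomorphism preserves them. This gives the simulation. Corollary 3.6 now yields the row. □
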